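\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\tr}[1]{\mathbf{tr}\left(#1\right)}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\x}{\mathbf{x}}

\title{\LARGE \bf A Supermodular Estimate of the Optimal Coherence in\\ Higher Order Consensus with Bounded Reciprocal Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
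\maketitle

\begin{abstract}
We study how coherent a leader-follower network of $m^{th}$ order integrators can be made when the control law is designed along with the leader set. We allow every linear controller, static or dynamic, that has bounded gain, relays information at bounded speed, and is reciprocal, meaning that it acts through symmetric positive semidefinite gains on the links. For every fixed order, connected undirected graph, and nonempty leader set $S$, we determine the optimal coherence up to a factor polylogarithmic in $N$, the number of nodes divided by the smallest normalized weight. The estimate is built from localized resolvents of the grounded Laplacian $\Q_S$, and it is supermodular in $S$. Consequently, a greedy algorithm finds $O(mk\log N)$ leaders and a controller whose coherence is within a polylogarithmic factor of that of any $k$ leaders with any controller in the class. For $m=2$, and for every $m$ on graphs of polylogarithmic diameter, the optimum is $\mathbf{tr}(\Q_S^{-2+1/m})$ up to such factors. The standard protocol with bounded gains has coherence at least of order $\mathbf{tr}(\Q_S^{-m})$. For $m=2$ and weights bounded below, static nonnegative gains of constant range come within a factor $O(N^{\varepsilon})$ of the optimum.
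\end{abstract}

\section{Introduction}
A vehicle formation holds its shape using relative measurements between neighbors, and it follows its trajectory using absolute measurements at a few \emph{leaders}. Its performance under stochastic disturbances is measured by its \emph{coherence}, the total steady-state variance of the position errors~\cite{BJMP12,PB10}. The designer must decide which nodes lead and which control law the nodes run.

Mackin and Patterson~\cite{MP19} studied the first decision for $m^{th}$ order integrators. They fixed the standard protocol, in which every state is fed back through a scalar multiple of the grounded Laplacian $\Q_S$ of the leader set $S$. For $m=2,3,4$, they computed the coherence and showed that its reduction is submodular in $S$. This leaves open how much of the coherence is due to the network and the leaders, and how much is due to the protocol. It also leaves open whether leader selection remains tractable once the protocol is optimized.

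We answer both questions, up to logarithmic factors, for controllers that keep three features of the standard protocol. The gain is bounded, information travels at bounded speed, and the feedback is \emph{reciprocal}: each edge applies equal and opposite inputs to its endpoints, through a symmetric positive semidefinite gain. The controller may otherwise be heterogeneous and may have arbitrary memory. Let $N$ be the number of nodes divided by the smallest normalized weight, and let $\approx$ denote equality up to a power of $\log N$, for fixed order and fixed bounds on gain and speed. Our results hold on connected undirected graphs.

\begin{enumerate}
\item For every order and nonempty leader set, the optimal coherence is $\approx\Phi_m(S)$, for an explicit function $\Phi_m$ that can be computed in polynomial time (Theorem~\ref{main.thm}). Informally, in time $r$ a reciprocal controller can spread a disturbance as well as a diffusion that runs for time $r^m$ but is confined to $r$ hops, and no better.
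\item The function $\Phi_m$ is supermodular. A greedy algorithm therefore finds $O(mk\log N)$ leaders and a controller that match, up to a power of $\log N$, the best $k$ leaders with their best controller (Theorems~\ref{submod.thm} and~\ref{greedy.thm}).
\item If $m\le2$, or if the diameter is polylogarithmic, the optimum is $\approx\mathbf{tr}(\Q_S^{-2+1/m})$. The standard protocol has coherence at least of order $\mathbf{tr}(\Q_S^{-m})$, however its bounded gains are tuned (Theorems~\ref{spectral.thm} and~\ref{standard.thm}). On a bounded-degree expander with $n$ nodes and one leader, these are $n^{2-1/m}$ and $n^m$.
\item For $m=2$ and weights bounded below, memory is nearly unnecessary. Static springs and dampers of constant range come within $O(N^\varepsilon)$ of the optimum, for any fixed $\varepsilon>0$ (Theorem~\ref{static.thm}).
\end{enumerate}
Our controllers are designed offline from the whole graph, and we do not limit message sizes. We do not claim that the optimal coherence is itself supermodular.

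\subsubsection*{Related work}
The closest work on leader selection is~\cite{MP19}. It builds on the first order problem of~\cite{PB10}, whose supermodularity was established in~\cite{CBP14,MP17}. In all of these works the control law is fixed.

The closest work on performance limits is that of Bamieh, Jovanovi\'c, Mitra, and Patterson~\cite{BJMP12}. They determine the scaling of coherence for spatially invariant static feedback of orders one and two on tori, and they note that optimal design with a prescribed neighborhood is an open, non-convex problem. Spatially invariant controllers with an additional local state are treated in~\cite{TMSB19}. For $m\geq3$, the standard protocol with fixed gains and one leader is unstable on all large bounded-degree graphs~\cite{TBS22}. Serial consensus~\cite{HT23} restores stability by making the closed loop a product of first order factors. The effect of asymmetric and heterogeneous gains on stability margins is studied in~\cite{BMH09,HB10}, and mode mixing by heterogeneous damping in~\cite{MZM26}. These works do not characterize the optimal coherence for a given graph and leader set.

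We borrow several techniques. Limited speed is modeled by delays, as in~\cite{BV05}. The lower bound uses the exponential weights of Combes and Thomas~\cite{CT73}. The upper bound uses the sparse covers of Awerbuch and Peleg~\cite{AP90} and a product form for the closed loop, as in~\cite{HT23}, with the factors ordered as in a symmetric multigrid cycle. The supermodularity proof uses the entrywise positivity argument of~\cite{MP17,MP19}.

Section~\ref{model.sec} defines the controller class. Section~\ref{coh.sec} gives the coherence bounds, and Section~\ref{submod.sec} applies them to leader selection. Section~\ref{ex.sec} treats expanders and lattices, and Section~\ref{concl.sec} concludes. The lemmas are proved in the appendix.

\section{System Model}\label{model.sec}
Let $\mathcal G=(V,E)$ be a connected undirected graph with $n\geq2$ nodes and hop distance $\dist$. Each edge has a weight $w_{uv}>0$, and each node has a weight $\kappa_v>0$ that is used if it is a leader. We normalize so that $\kappa_v+\sum_u w_{uv}\le1$ for all $v$. With $w_{\min}$ the smallest of all these weights, let
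\[
N=n/w_{\min},\qquad \Lambda=\log_2N,\qquad J=\lceil2\Lambda\rceil .
\]

Given a leader set $S$, a \emph{link} is either an edge or a leader. The measurement matrix $\R$ has a row $\sqrt{w_{uv}}(\mathbf e_u-\mathbf e_v)^T$ for each edge and a row $\sqrt{\kappa_v}\,\mathbf e_v^T$ for each leader. The grounded Laplacian is $\Q_S=\R^T\R$. For $S\ne\emptyset$,
\begin{equation}\label{spec.eq}
N^{-2}\I\preceq\Q_S\preceq2\I .
\end{equation}
The upper bound follows from the absolute row sums. For the lower bound, the Cauchy--Schwarz inequality along a path to a leader gives $f_v^2\le Nf^T\Q_Sf$ for each $v$.

Each link is assigned to one of its endpoints, its \emph{owner}, and the distance between two links is the distance between their owners. A matrix indexed by links has \emph{range} $r$ if its entries vanish at distances greater than $r$. For example, $\R\R^T$ has range $2$.

The vector $\x$ of position errors obeys
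\[
\x^{(m)}=\mathbf u+\boldsymbol\mu,\qquad \mathbf u=-\R^T\K(s)\R\,\x ,
\]
where $\boldsymbol\mu$ consists of independent unit white noises and $\K(s)$ is the transfer matrix of the controller. We fix constants $\beta\geq1$ and $\rho\geq0$.

\begin{definition}
A controller $\K$, analytic in $\re s>0$, is \emph{admissible} if it satisfies the following conditions there.
\begin{itemize}
\item[(A1)] \emph{Bounded gain:} $\|\K(s)\|\le\beta|1+s|^{m-1}$.
\item[(A2)] \emph{Reciprocity:} $\K(\sigma)$ is real, symmetric, and positive semidefinite for real $\sigma>0$.
\item[(A3)] \emph{Bounded speed:} if $\dist(e,e')>\rho$, then $\K_{ee'}$ has a delay of at least $\dist(e,e')-\rho$. That is, the function $\exp\big((\dist(e,e')-\rho)s\big)\K_{ee'}(s)/(1+s)^{m-1}$ is bounded.
\end{itemize}
\end{definition}

The \emph{standard protocol} of~\cite{MP19} is $\K(s)=\sum_{j=1}^ma_js^{j-1}\I$, which is admissible when $a_j\geq0$ and $\sum_ja_j\le\beta$. The class also contains protocols with a different bounded nonnegative gain for each link and each order. For suitable $\beta$ and $\rho$, it contains serial consensus with closed loop $(s\I+\Q_S)^m$.

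The closed-loop transfer matrix is $\G(s)=(s^m\I+\R^T\K(s)\R)^{-1}$, and the coherence is
\[
H(S,\K)=\|\G\|_{\mathcal H_2}^2=\frac1{2\pi}\int_{-\infty}^{\infty}\|\G(i\omega)\|_F^2\,d\omega .
\]
We set $H=\infty$ if $\G\notin\mathcal H_2$. The Cauchy--Schwarz inequality, applied to the impulse response, gives
\begin{equation}\label{point.eq}
\|\G(s)\|_F^2\le H/(2\re s).
\end{equation}
For $S\neq\emptyset$, let $H_m^*(S)$ be the infimum of $H(S,\K)$ over admissible controllers. The \emph{joint $k$-leader selection problem} is
\begin{equation}\label{prob.eq}
\begin{array}{ll}
\text{minimize}&H_m^*(S)\\
\text{subject to}&1\le|S|\le k .
\end{array}
\end{equation}
Unless stated otherwise, $c$ denotes a positive constant that depends only on $m,\beta,\rho$ and may change from line to line.

\section{Stability and Coherence under Reciprocal Feedback}\label{coh.sec}
We first define the estimate $\Phi_m$ and prove the matching bounds. We then identify cases in which it reduces to a function of the spectrum of $\Q_S$.

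\subsection{The Coherence Estimate}
For a nonempty set $A\subseteq V$ and an integer $r\geq1$, let $A^r=\{v:\dist(v,A)\le r\}$. Let $\R_{A,r}$ consist of the rows of $\R$ whose links lie entirely in $A^r$. Define the $n\times n$ matrix
\[
\Z_{A,r}=\big(\I+r^m\R_{A,r}^T\R_{A,r}\big)^{-1},
\]
and let $\T_{A,r}$ be its principal submatrix on $A$. Given partitions $\mathcal A_0,\ldots,\mathcal A_J$ of $V$, define
\begin{equation}\label{phi.eq}
\Phi_m(S)=\sum_{j=0}^J2^{(2m-1)j}\,\nu_j(S),\qquad
\nu_j(S)=\sum_{A\in\mathcal A_j}\tr{\T_{A,2^j}^2}.
\end{equation}
This also makes sense for $S=\emptyset$. Since $(3r^m)^{-1}\I\preceq\T_{A,r}\preceq\I$, $2n\le N$, and $2^J\le N^3$, we have
\begin{equation}\label{crude.eq}
n\,(3\cdot2^{jm})^{-2}\le\nu_j\le n,\qquad n/9\le\Phi_m\le N^{6m}.
\end{equation}
We choose the partitions using the following result.

\begin{theorem}[\cite{AP90}]\label{cover.thm}
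There is an integer $D=O(\log n)$ such that, for every $r\geq1$, one can construct in polynomial time a family of subsets of $V$ with the following properties. Every ball of radius $r$ is contained in one of the sets, every set has diameter at most $Dr$, and every node lies in at most $D$ sets.
\end{theorem}

For $r=2^j$, assign each node to one set that contains its ball of radius $r$. The nodes assigned to the same set form a cell of $\mathcal A_j$. Then each $A^r$, $A\in\mathcal A_j$, has diameter at most $Dr$, and each node lies in $A^r$ for at most $D$ cells $A$. We call such partitions \emph{sparse}. They do not depend on $S$.

\begin{theorem}\label{main.thm}
Let $m\geq1$ and $S\ne\emptyset$, and let $\Phi_m$ be defined by sparse partitions. Then
\[
\frac{\Phi_m(S)}{c\,\Lambda^{2m}}\;\le\;H_m^*(S)\;\le\;c\,\Lambda^{8m}\,\Phi_m(S).
\]
The lower bound holds for arbitrary partitions. The upper bound is achieved by a stable, stabilizing controller that has $\|\K(s)\|\le1$, satisfies (A3) with $\rho=0$, and can be computed with a number of arithmetic operations polynomial in $n$ and $\Lambda$.
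\end{theorem}

\subsection{Lower Bound}
The lower bound rests on the following lemma. It says that, at time scale $1/\sigma$, a disturbance on $A$ is answered almost entirely by links near $A$.

\begin{lemma}\label{local.lem}
There is a constant $\eta>0$, depending only on $m,\beta,\rho$, such that every admissible controller with coherence $H<\infty$ satisfies the following.
\begin{itemize}
\item[(a)] $n\le cH$.
\item[(b)] Let $f$ be a unit vector supported on $A$, let $\sigma\in[1/n,1]$, and let $y=\K(\sigma)\R\G(\sigma)f$. Let $y_{\rm far}$ be $y$ with its entries on the links in $A^r$ set to zero. Then $\|y_{\rm far}\|^2\le c\,nH\exp(-2\eta\sigma r)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{main.thm}]
Fix an admissible controller. By (\ref{crude.eq}), we may assume that $H\le N^{6m}$. Let $\beta'=2^{m-1}\beta$ and $\delta=N^{-3m}$. Choose $\gamma=O(\Lambda)$ so that $\gamma\geq\beta'$ and the bound in Lemma~\ref{local.lem}(b) is at most $\delta/4$ when $\sigma r=\gamma$. We show that, for each $r=2^j$ with $j\le J$,
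\begin{equation}\label{scale.eq}
r^{2m-1}\nu_j\le c\,\gamma^{2m-1}H .
\end{equation}
Summing over $j$ then proves the bound.

If $r<\gamma$, then (\ref{scale.eq}) follows from $\nu_j\le n\le cH$. Otherwise, let $\sigma=\gamma/r\le1$ and $\W=\sigma^m\G(\sigma)$. Take a cell $A\in\mathcal A_j$ and a real unit vector $f$ supported on $A$. Put $g=\G(\sigma)f$ and $y=\K(\sigma)\R g$, so that $f=\sigma^mg+\R^Ty$. Since $0\preceq\K(\sigma)\preceq\beta'\I$ and $\sigma^m/\beta'\geq r^{-m}$,
\begin{equation}\label{energy.eq}
f^T\W f=\|\sigma^mg\|^2+\sigma^m(\R g)^T\K(\sigma)\R g\geq\|\sigma^mg\|^2+r^{-m}\|y\|^2 .
\end{equation}
We also have $\|y_{\rm far}\|^2\le\delta/4$. For $r<n$ this is Lemma~\ref{local.lem}(b), and for $r\geq n$ we have $y_{\rm far}=0$.

Regularized least squares gives
\[
f^T\Z_{A,r}f=\min_{z}\;\|f-\R_{A,r}^Tz\|^2+r^{-m}\|z\|^2 .
\]
Take $z$ to be the restriction of $y$ to the links in $A^r$. The residual is $\sigma^mg+\R^Ty_{\rm far}$. By (\ref{energy.eq}) and $\|\R\|^2\le2$, we get $f^T\Z_{A,r}f\le2f^T\W f+\delta$. Thus $0\preceq\T_{A,r}\preceq2\W_{AA}+\delta\I$. Comparing eigenvalues, summing over the cells, and using (\ref{point.eq}), we obtain
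\[
\nu_j\le8\|\W\|_F^2+2n\delta^2\le4\sigma^{2m-1}H+2n\delta^2 .
\]
Since $r^{2m-1}\delta^2\le1$ and $n\le cH$, this proves (\ref{scale.eq}).
\end{IEEEproof}

\subsection{Upper Bound}
The upper bound uses two lemmas. The first builds, at each scale, a local matrix that acts almost as the identity on all but about $\nu_j$ directions.

\begin{lemma}\label{filter.lem}
Let the partitions be sparse, and let $q=\lceil4D\ln(3\cdot2^{mJ})\rceil$. For each $j\le J$, there is a matrix $\M_j$ of range at most $q(D+2)2^j-2$ such that
\begin{equation}\label{filter.eq}
0\preceq\M_j\preceq q\,2^{jm}\I,\qquad \PP_j:=\R^T\M_j\R\preceq\I ,
\end{equation}
and $\|\I-\PP_j\|_F^2\le17D^2\nu_j$.
\end{lemma}

The second combines the scales into one controller. The matrices $\PP_j$ need not commute, and they may have arbitrarily small positive eigenvalues. For $m\geq3$, such eigenvalues are what destabilize the standard protocol~\cite{MP19,TBS22}.

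\begin{lemma}\label{synth.lem}
Let $S\neq\emptyset$, $q\geq1$, and $\Gamma\geq2^{m+3}q(J+1)^2$. For $0\le j<J$, let $\M_j$ be real symmetric matrices of range at most $2^j\Gamma-2$ that satisfy (\ref{filter.eq}). Then there is a stable, stabilizing, admissible controller, with $\|\K(s)\|\le1$ and $\rho=0$, whose coherence satisfies
\[
H\le c\,\Lambda\,\Gamma^{2m-1}\Big(n+\sum_{j<J}2^{(2m-1)j}\|\I-\PP_j\|_F^2\Big).
\]
\end{lemma}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{main.thm}]
In Lemma~\ref{filter.lem}, $D=O(\Lambda)$ and $q=O(\Lambda^2)$. We can therefore apply Lemma~\ref{synth.lem} with $\Gamma=O(\Lambda^4)$. Since $n\le9\Phi_m$, we get $H\le c\Lambda^{1+4(2m-1)+2}\Phi_m\le c\Lambda^{8m}\Phi_m$. Both constructions use polynomially many matrix products and inversions.
\end{IEEEproof}

\subsection{Spectral Expressions for Coherence}
\begin{theorem}\label{spectral.thm}
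Let $S\neq\emptyset$ and $\Psi_m(S)=\mathbf{tr}(\Q_S^{-2+1/m})$.
\begin{itemize}
\item[(a)] For every $m$, $H_m^*(S)\geq\Psi_m(S)/c$.
\item[(b)] $H_1^*(S)\le\Psi_1(S)/2$ and $H_2^*(S)\le c\Lambda^7\Psi_2(S)$.
\item[(c)] If $\mathcal G$ has diameter $\Delta$, then $H_m^*(S)\le c(\Lambda^2+\Delta)^{2m}\Psi_m(S)$ for every $m$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
(a) For $0<\sigma\le1$, (A1) and (A2) give $\G(\sigma)\succeq(\sigma^m\I+2^{m-1}\beta\Q_S)^{-1}$. The Laplace transform has norm $\sqrt\pi$ on $L^2(0,\infty)$. Hence, with $\lambda_l$ the eigenvalues of $\Q_S$,
\[
\pi H\geq\int_0^1\|\G(\sigma)\|_F^2\,d\sigma\geq\sum_l\int_0^{(\lambda_l/2)^{1/m}}\frac{d\sigma}{(\sigma^m+2^{m-1}\beta\lambda_l)^2}\geq\frac{\Psi_m}{c}.
\]

For the other parts, we use $n\le4\Psi_m$ and the following bound, obtained by splitting the sum at $2^{jm}\lambda=1$:
\begin{equation}\label{geom.eq}
\sum_{j\geq0}\frac{2^{(2m-1)j}}{(1+2^{jm}\lambda)^2}\le c\,\lambda^{-2+1/m}.
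\end{equation}

(b) For $m=1$, take $\K=\I$. For $m=2$, let $r=2^j$, write $\lambda=1-\cos\theta\in[0,2]$, and consider the Fej\'er kernel
\[
p_r(\lambda)=\frac1{r^2}\sum_{l,l'=0}^{r-1}\cos((l-l')\theta)=\frac{\sin^2(r\theta/2)}{r^2\sin^2(\theta/2)} .
\]
It is a polynomial in $\lambda$ of degree less than $r$, and $0\le p_r\le\min\{1,2/(r^2\lambda)\}\le3/(1+r^2\lambda)$. Since $1-\cos l\theta\le l^2\lambda$, the polynomial $g_r=(1-p_r)/\lambda$ takes values in $[0,r^2]$. The matrix $\M_j=g_r(\R\R^T)$ has range at most $2r$, and $\I-\PP_j=p_r(\Q_S)$. Apply Lemma~\ref{synth.lem} with $q=1$ and $\Gamma=O(\Lambda^2)$, and then use (\ref{geom.eq}).

(c) Take $\M_j=(2^{-jm}\I+\R\R^T)^{-1}$. It has range at most $\Delta$, and $\I-\PP_j=(\I+2^{jm}\Q_S)^{-1}$. Apply Lemma~\ref{synth.lem} with $q=1$ and $\Gamma=O(\Lambda^2+\Delta)$, and then use (\ref{geom.eq}).
\end{IEEEproof}

Thus the standard protocol is optimal up to a constant in first order systems. In higher orders, its coherence has a larger exponent.

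\begin{theorem}\label{standard.thm}
Every admissible standard protocol has $H\geq\mathbf{tr}(\Q_S^{-m})/c$.
\end{theorem}
\begin{IEEEproof}
Each eigenvalue $\lambda$ of $\Q_S$ contributes $\|1/p\|_{\mathcal H_2}^2$, where $p(s)=s^m+\lambda\sum_ja_js^{j-1}$. We may assume that $p$ is Hurwitz, so it is a product of real linear and quadratic factors with positive coefficients. The coefficient of $s^{m-1}$ shows that every root has $|\re z|\le\beta\lambda$. The coefficient of $s^{m-2}$ shows that every non-real root has $|z|^2\le\beta\lambda$. All roots therefore have modulus at most $\Omega=\beta\sqrt{2\lambda}$.

For any root $z$, it follows that $|p(-\bar z)|\le2|\re z|(2\Omega)^{m-1}$. The scalar form of (\ref{point.eq}) at $s=-\bar z$ gives
\[
\|1/p\|^2_{\mathcal H_2}\geq\big(2|\re z|(2\Omega)^{2m-2}\big)^{-1}\geq\lambda^{-m}/c .
\]
\end{IEEEproof}

\subsection{Static Gains in Second Order Systems}
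\begin{theorem}\label{static.thm}
Let $m=2$ and $S\ne\emptyset$, and let $p\geq1$ be an integer. There are symmetric matrices $\K_1,\K_2$, with nonpositive off-diagonal entries and nonnegative row sums, such that the law $\mathbf u=-\K_1\x-\K_2\dot\x$ is admissible with $\beta=1$ and $\rho=6\cdot2^p$, and
\[
H\le c\,N^{1/p}\,\mathbf{tr}(\Q_S^{-3/2}).
\]
Here $c$ depends only on $p$ and $w_{\min}$.
\end{theorem}

The construction interleaves $2^p$ spring networks of unequal stiffness and joins them by dampers. For vectors indexed by $\{\pm1\}^p$, let $\Z_j$ be multiplication by the $j^{th}$ sign, and let $\boldsymbol\Pi_j$ be the projection that averages over the $j^{th}$ sign. Put
\[
\mathbf A=\I+\frac1{2p}\sum_{j=1}^p\Z_j,\qquad \D=\sum_{j=1}^p\gamma_j(\I-\boldsymbol\Pi_j),\qquad\gamma_j=N^{-j/p}.
\]

\begin{lemma}\label{cube.lem}
For $N^{-2}\le\lambda\le2$, the system $(s^2\I+s\D+\lambda\mathbf A)^{-1}$ is stable. Its squared $\mathcal H_2$ norm is at most $cN^{1/p}\lambda^{-3/2}$, where $c$ depends only on $p$.
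\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{static.thm}]
The nodes of a connected graph can be ordered, starting from any given node, so that consecutive nodes are within distance three~\cite{K68}. Start from a leader, set aside the first $(n\bmod2^p)$ nodes, and split the rest into consecutive blocks of size $2^p$. Index the nodes of each block by $\{\pm1\}^p$.

Let the columns of $\mathbf U$ be the normalized indicator vectors of the blocks, and let $\hat\Q=\mathbf U^T\Q_S\mathbf U$. This matrix has nonpositive off-diagonal entries and nonnegative row sums. A row sum is positive only if the block contains a leader or is adjacent to a node that was set aside. On the blocks, use $\K_1=\mathbf A\otimes\hat\Q$ and $\K_2=\D\otimes\I$. For each node set aside, use $u_v=-x_v-\dot x_v$, which contributes $1/2$ to $H$.

By Cauchy interlacing, the $l^{th}$ smallest eigenvalue of $\hat\Q$ is at least that of $\Q_S$ and at most $2$. Diagonalizing $\hat\Q$ and applying Lemma~\ref{cube.lem} gives the bound on $H$.

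Each spring or damper has a bounded nonnegative gain. It acts either on a difference $x_u-x_v$ with $\dist(u,v)\le\rho$, or on a position $x_v$ with $\dist(v,S)\le\rho$. This quantity equals $\pi^T\R\x$ for a vector $\pi$ that is supported on a shortest path, together with the leader link in the second case, and has entries bounded by $w_{\min}^{-1/2}$. So the law is given by a controller $\K(s)$ that is a nonnegative combination of matrices $\pi\pi^T$ and $s\pi\pi^T$ of range $\rho$.

Degrees are at most $1/w_{\min}$, so each link lies on a bounded number of these paths. Hence $\|\K(s)\|\le c_0|1+s|$ for some $c_0\geq1$ depending only on $p$ and $w_{\min}$. Replacing $(\K_1,\K_2)$ by $(\K_1/c_0^2,\K_2/c_0)$ rescales time. This gives $\beta=1$ and multiplies $H$ by $c_0^3$.
\end{IEEEproof}

\section{Submodularity and Leader Selection}\label{submod.sec}
We now return to problem (\ref{prob.eq}), with fixed sparse partitions. The greedy algorithm starts from the empty set and repeatedly adds the node that most reduces $\Phi_m$.

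\subsection{Background}
A set function $f$ is \emph{submodular} if $f(S\cup\{v\})-f(S)\geq f(S'\cup\{v\})-f(S')$ whenever $S\subseteq S'$ and $v\notin S'$. It is \emph{supermodular} if $-f$ is submodular. We use the following bound of Nemhauser, Wolsey, and Fisher~\cite{NWF78}. If $f$ is non-decreasing and submodular, $|S^*|\le k$, and $S_\ell$ is the greedy set after $\ell$ steps, then
\begin{equation}\label{nwf.eq}
f(S^*)-f(S_\ell)\le(1-1/k)^\ell\big(f(S^*)-f(\emptyset)\big).
\end{equation}

\subsection{Submodularity Analysis}
\begin{theorem}\label{submod.thm}
For every $m\geq1$, the function $f_m(S)=\Phi_m(\emptyset)-\Phi_m(S)$ is non-decreasing and submodular.
\end{theorem}
\begin{IEEEproof}
Fix $A$ and $r$, and let $\mathbf L$ be the Laplacian of the edges inside $A^r$. For $t\in[0,\infty)^V$, let $\Z(t)=(\I+r^m\mathbf L+\operatorname{diag}t)^{-1}$. This is the inverse of a strictly diagonally dominant matrix with positive diagonal and nonpositive off-diagonal entries, so it is entrywise nonnegative. Entrywise,
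\begin{align*}
\partial_u\Z&=-\Z\mathbf e_u\mathbf e_u^T\Z\le0,\\
\partial_u\partial_v\Z&=\Z_{uv}\,\Z(\mathbf e_u\mathbf e_v^T+\mathbf e_v\mathbf e_u^T)\Z\geq0 .
\end{align*}
Each squared entry of $\Z(t)$ thus has nonpositive first derivatives and nonnegative second derivatives. We obtain $\Z_{A,r}$ by setting $t_v=r^m\kappa_v$ for $v\in S\cap A^r$ and $t_v=0$ otherwise. Integrating the derivatives shows that each squared entry of $\Z_{A,r}$ is non-increasing and supermodular in $S$. By (\ref{phi.eq}), $\Phi_m$ is a nonnegative combination of these functions, with coefficients independent of $S$.
\end{IEEEproof}

\subsection{Performance of the Greedy Algorithm}
\begin{theorem}\label{greedy.thm}
Let $S^*$ solve (\ref{prob.eq}), let $S^g$ be the greedy set after $\min\{n,\lceil6mk\Lambda\rceil\}$ steps, and let $\K^g$ be its controller from Theorem~\ref{main.thm}. Then
\[
H(S^g,\K^g)\le c\,\Lambda^{10m}H_m^*(S^*).
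\]
\end{theorem}
\begin{IEEEproof}
If $S^g=V$, then $\Phi_m(S^g)\le\Phi_m(S^*)$. Otherwise, (\ref{nwf.eq}) and (\ref{crude.eq}) give
\[
\Phi_m(S^g)\le\Phi_m(S^*)+e^{-6m\Lambda}N^{6m}\le\Phi_m(S^*)+1\le6\Phi_m(S^*).
\]
Apply the upper bound of Theorem~\ref{main.thm} to $S^g$ and the lower bound to $S^*$.
\end{IEEEproof}

The algorithm evaluates $\Phi_m$ at most $n^2$ times, and each evaluation takes at most $n(J+1)$ matrix inversions. The guarantee in~\cite{MP19} uses exactly $k$ leaders, fixes the controller, and has an additive term proportional to the worst single-leader coherence. Theorem~\ref{greedy.thm} uses $O(mk\log N)$ leaders, but it is multiplicative and holds against all admissible controllers.

\section{Examples}\label{ex.sec}
In both examples, all weights equal a fixed constant. Constants may also depend on the parameters of the graph family.

We first consider bounded-degree expanders with any set of $k$ leaders. By interlacing, all eigenvalues of $\Q_S$ except the smallest are bounded below. The smallest is $O(k/n)$, as the all-ones vector shows. It is also $\Omega(k/n)$. Indeed, if $f=\bar f\mathbf1+f'$ with $f'\perp\mathbf1$, then $\|f'\|^2\le cf^T\Q_Sf$, and
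\[
k\bar f^2\le2\sum_{v\in S}f_v^2+2\|f'\|^2\le cf^T\Q_Sf .
\]
The diameter is $O(\log n)$, so Theorem~\ref{spectral.thm} gives
\[
H_m^*(S)\approx n+(n/k)^{2-1/m}.
\]
Hence $\lceil n^{(m-1)/(2m-1)}\rceil=o(\sqrt n)$ leaders give polylogarithmic variance per node, in every fixed order. By Theorem~\ref{standard.thm}, the standard protocol needs at least $n^{1-1/m}$ leaders for this, up to logarithmic factors.

On lattices, the time scale is set by the speed limit when the dimension is below the order, and by the strength of the leaders when it is above.

\begin{theorem}\label{grid.thm}
Let $m\geq2$. Let $\mathcal G$ be a $d$-dimensional grid of side $\ell$, divided into $k$ cubes of side $a$ with one leader each, where $\ell$ and $a$ are powers of two. With $T=(n/k)^{1/\min\{m,d\}}$,
\[
H_m^*(S)\approx n+T^{2m-1}\big(1+n/T^d\big).
\]
\end{theorem}
\begin{IEEEproof}
For $r=2^j$, let $\mathcal A_j$ consist of the aligned cubes of side $\min\{r,\ell\}$. There are $\Theta(1+n/r^d)$ of them, and each $A^r$ is covered by $3^d$ cells.

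For the lower bound, apply the inequality $f^T\Z_{A,r}f\geq(f^Tz)^2/(z^T\Z_{A,r}^{-1}z)$ to the indicator vectors $f$ of $A$ and $z$ of $A^r$. This gives
\[
\|\T_{A,r}\|\geq\frac{|A|}{|A^r|+r^m|S\cap A^r|}.
\]
If $d>m$, let $r$ be the largest power of two not exceeding $T$. Then $r\geq a$, $r^m\le a^d$, and $|S\cap A^r|\le3^d|A|/a^d$, so every cell has $\|\T_{A,r}\|\geq1/c$. If $d\le m$, then $T=a$, and for $a\geq8$ we take $r=a/8$. At most $3^dk$ of the $8^dk$ cells have a leader in $A^r$, and the others have $\|\T_{A,r}\|\geq1/c$. For $a<8$, the claimed value is $O(n)$. Theorem~\ref{main.thm} and (\ref{crude.eq}) now give the lower bound.

For the upper bound, let $\R_j$ be $\R$ with the rows of edges between cells set to zero, and let $\Q_j=\R_j^T\R_j$. The second Laplacian eigenvalue of a cell is at least $1/(cr^2)$. Effective resistances in a cube of side $a$ are $O(a)$ for $d=1$ and $O(\Lambda)$ for $d\geq2$~\cite{LP16}. The inverse grounded Laplacian of such a cube with one leader therefore has trace at most $c\Lambda a^{\max\{2,d\}}\le c\Lambda T^m$.

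So, for a suitable $q=O(\Lambda)$, the matrix $\Q_j$ has at most one eigenvalue below $1/(qr^m)$ per cell, and none when $r\geq T$. Take $\M_j=\R_jg(\Q_j)\R_j^T$, where $g(\lambda)=\lambda^{-2}$ for $\lambda\geq1/(qr^m)$ and $g(\lambda)=0$ otherwise. This matrix has range at most $dr$ and satisfies (\ref{filter.eq}), and $\I-\PP_j$ is the spectral projection for the small eigenvalues. By Lemma~\ref{synth.lem}, $H_m^*(S)$ is at most $n+\sum_{r<T}r^{2m-1}(1+n/r^d)$ up to a power of $\Lambda$, where the sum is over powers of two. Each of its $O(\Lambda)$ terms is at most the claimed value.
\end{IEEEproof}

For a path with one leader, Theorem~\ref{grid.thm} gives $H_m^*\approx n^{2m-1}$, whereas $\Psi_m=\Theta(n^{4-2/m})$. Thus, for every $m\geq3$, the localization in (\ref{phi.eq}) cannot be dropped.

\section{Conclusion}\label{concl.sec}
We have determined, up to polylogarithmic factors, the optimal coherence of leader-follower networks of any order under reciprocal feedback with bounded gain and speed. The estimate is supermodular in the leader set, which yields a joint design of leaders and controller with a logarithmic increase in the number of leaders. We have not optimized the logarithmic exponents. It remains open whether the same guarantee is possible with exactly $k$ leaders, and whether static gains of bounded range can approach the optimum on every bounded-degree graph when $m\geq3$.

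\section{Appendix}

\subsection{Proof of Lemma~\ref{local.lem}}
Let $\sigma_0=2^{m+1}e\beta$ and $\eta=1/((\rho+2)\sigma_0)<1$. Put $\phi(v)=\dist(v,A)$, and give each link the value of its owner. Let $\mathbf E(s)$ and $\tilde{\mathbf E}(s)$ be the diagonal matrices with entries $\exp(\eta s\phi)$ on nodes and on links, respectively.

By (A1) and (A3), every entry of
\[
\exp(-\eta\rho s)(1+s)^{1-m}\,\tilde{\mathbf E}\K\tilde{\mathbf E}^{-1}
\]
is bounded and analytic in $\re s>0$. On the imaginary axis $\tilde{\mathbf E}$ is unitary, so the boundary values of this matrix have norm at most $\beta$. The maximum principle for bounded analytic functions gives
\begin{equation}\label{conjK.eq}
\|\tilde{\mathbf E}\K\tilde{\mathbf E}^{-1}\|\le\beta\exp(\eta\rho\re s)\,|1+s|^{m-1}.
\end{equation}
The value of $\phi$ on a link differs by at most one from its value on either endpoint. The entrywise absolute value of $\R$ has norm at most $\sqrt2$. Hence
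\begin{equation}\label{conjR.eq}
\|\tilde{\mathbf E}\R\mathbf E^{-1}\|,\ \|\mathbf E\R^T\tilde{\mathbf E}^{-1}\|\le\sqrt2\exp(\eta\re s).
\end{equation}
On the line $\re s=\sigma_0$, these bounds give
\begin{equation}\label{conj.eq}
\|\mathbf E\R^T\K\R\mathbf E^{-1}\|\le2e\beta(2|s|)^{m-1}\le|s|^m/2 .
\end{equation}

For (a), take $A=V$, so that $\mathbf E=\I$. By (\ref{conj.eq}), every singular value of $\G(\sigma_0)$ is at least $\frac23\sigma_0^{-m}$. Then (\ref{point.eq}) gives $n\le cH$.

For (b), consider $\mathbf E\G\mathbf E^{-1}$, which is bounded and analytic on the strip $1/n\le\re s\le\sigma_0$. On the right edge, its norm is at most $2|s|^{-m}\le1$ by (\ref{conj.eq}). On the left edge, its norm is at most $e\sqrt{nH/2}$, by (\ref{point.eq}) and $0\le\phi<n$. The three lines theorem and part (a) bound its norm by $c\sqrt{nH}$ throughout the strip.

Now set $s=\sigma$. Since $\mathbf Ef=f$,
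\[
\tilde{\mathbf E}y=(\tilde{\mathbf E}\K\tilde{\mathbf E}^{-1})(\tilde{\mathbf E}\R\mathbf E^{-1})(\mathbf E\G\mathbf E^{-1})f ,
\]
so (\ref{conjK.eq}) and (\ref{conjR.eq}) give $\|\tilde{\mathbf E}y\|\le c\sqrt{nH}$. Every link that is not contained in $A^r$ has $\phi\geq r$, which proves (b).

\subsection{Proof of Lemma~\ref{filter.lem}}
Let $r=2^j$ and $t=r^m$, and drop the subscript $r$. For each cell $A$, let $\M_A=t(\I+t\R_A\R_A^T)^{-1}$, extended by zeros to all links. Then $\R^T\M_A\R=\I-\Z_A$. This matrix lies between $0$ and $\I$ and is supported on $A^r$. Define
\[
\bar\M=\frac1D\sum_A\M_A,\qquad\bar\PP=\R^T\bar\M\R=\frac1D\sum_A(\I-\Z_A).
\]
By sparsity, $0\preceq\bar\M\preceq t\I$ and $0\preceq\bar\PP\preceq\I$, and $\bar\M$ has range at most $Dr$.

\subsubsection{Proof that $\bar\PP$ has few small eigenvalues}
Let $\theta=1/(4D)$. For a vector $f$, write $f_A$ for its restriction to $A$, extended by zeros. Suppose that each $f_A$ is orthogonal to the eigenvectors of $\T_A$ with eigenvalue greater than $\theta$. These conditions define a subspace of codimension at most $\nu_j/\theta^2=16D^2\nu_j$.

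For $f$ in this subspace, $\Z_Af_A$ is supported on $A^r$, and $\|\Z_Af_A\|^2\le f_A^T\Z_Af_A\le\theta\|f_A\|^2$. Therefore,
\begin{align*}
\|f\|^2&=\sum_Af_A^T(\I-\Z_A)f+\sum_A(\Z_Af_A)^Tf\\
&\le\sum_A\|f_A\|\sqrt{f^T(\I-\Z_A)f}+\sqrt\theta\sum_A\|f_A\|\,\|f_{A^r}\|\\
&\le\|f\|\sqrt{Df^T\bar\PP f}+\sqrt{\theta D}\,\|f\|^2 .
\end{align*}
Since $\sqrt{\theta D}=1/2$, we get $f^T\bar\PP f\geq\theta\|f\|^2$. So $\bar\PP$ has at most $16D^2\nu_j$ eigenvalues below $\theta$.

\subsubsection{Construction of $\M_j$}
Let
\[
\M_j=\bar\M\sum_{l=0}^{q-1}(\I-\R\R^T\bar\M)^l
=\bar\M^{1/2}\sum_{l=0}^{q-1}\big(\I-\bar\M^{1/2}\R\R^T\bar\M^{1/2}\big)^l\,\bar\M^{1/2}.
\]
The first expression shows that the range is at most $q(Dr+2)-2$, and that $\PP_j=\I-(\I-\bar\PP)^q$. The matrix $\bar\M^{1/2}\R\R^T\bar\M^{1/2}$ has the same nonzero eigenvalues as $\bar\PP$. The second expression thus shows that $0\preceq\M_j\preceq q\bar\M$. Finally, by the choice of $q$ and (\ref{crude.eq}),
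\[
\|\I-\PP_j\|_F^2\le16D^2\nu_j+ne^{-2q\theta}\le16D^2\nu_j+n(3t)^{-2}\le17D^2\nu_j .
\]

\subsection{Proof of Lemma~\ref{synth.lem}}
Throughout, $\re s\geq0$, $\tau_j=2^j\Gamma$, and $\epsilon=\sqrt2-1$, so that $(1+\epsilon)^{2m}=2^m$. Transposes are taken without conjugation. We add a last scale $\M_J=\R\Q_S^{-2}\R^T$. It has $\PP_J=\I$ and range at most $n\le\tau_J$, and it satisfies (\ref{filter.eq}) by (\ref{spec.eq}).

\subsubsection{Scalar filters}
Let $h(s)=e^{-s}(1+s)^{-m-1}$ and $h_j(s)=h(\tau_js)$. Write $\xi_j=\tau_j|s|$ and $\zeta_j=\min\{\xi_j,1/\xi_j\}$. The functions $e^{-s}$ and $1/(1+s)$ have modulus at most one and differ from one by at most $|s|$. Also, $|1+s|\geq\max\{1,|s|\}$. It follows that
\begin{equation}\label{h.eq}
|h_j|\le\min\{1,1/\xi_j\},\quad|1-h_j|\le(m+2)\xi_j,\quad\xi_j^m|h_j|\le\zeta_j,\quad\sum_j\zeta_j\le4 .
\end{equation}

Next, let $a=1/(2m(m+1))$ and
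\[
b_0(s)=\frac{e^{-s}}{(1+s)^m}\big((s+a)^m-s^m\big).
\]
We have $|(s+a)^m-s^m|\le ma|s+a|^{m-1}$ and $|1-e^{-s}(1+s)^{-m}|\le(m+1)|s|$. Hence $|b_0|\le1$, and $|s^m+b_0(s)-(s+a)^m|\le|s+a|^m/2$. With $b(s)=\tau_J^{-m}b_0(\tau_Js)$, this gives
\begin{equation}\label{psi.eq}
|s^m+b(s)|\geq(|s|+1/\tau_J)^m/c .
\end{equation}

\subsubsection{The controller}
For $j<J$, define matrices on nodes and on links by
\[
\F_j=(\I+\epsilon h_j\PP_j)^m,\qquad\tilde\F_j=(\I+\epsilon h_j\R\R^T\M_j)^m .
\]
They satisfy $\tilde\F_j\R=\R\F_j$. Let $\X_j=\F_{j-1}\cdots\F_0$ and $\tilde\X_j=\tilde\F_{j-1}\cdots\tilde\F_0$, with empty products equal to $\I$. Define the polynomials in $\lambda$
\[
y_j(\lambda)=s^m\,\frac{(1+\epsilon h_j\lambda)^{2m}-1}{\lambda}\quad(j<J),\qquad y_J(\lambda)=b(s),
\]
and set
\begin{equation}\label{K.eq}
\K(s)=\sum_{j=0}^J\tilde\X_j^T\,\Y_j\,\tilde\X_j,\qquad\Y_j=\M_j\,y_j(\R\R^T\M_j).
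\end{equation}
Then $\R^T\Y_j\R=s^m(\F_j^2-\I)$ for $j<J$, and $\R^T\Y_J\R=b\I$. Since $\tilde\X_j\R=\R\X_j$ and $\F_j^T=\F_j$, the sum telescopes:
\begin{equation}\label{product.eq}
s^m\I+\R^T\K\R=(s^m+b)\,\X_J^T\X_J .
\end{equation}
The entries of $\K$ are finite sums of stable, strictly proper rational functions multiplied by delays. Each $\F_j$ is invertible because $\|\epsilon h_j\PP_j\|<1$. With (\ref{psi.eq}), this shows that (\ref{product.eq}) is invertible on the closed right half-plane, so the closed loop is stable.

\subsubsection{Proof that $\K$ is admissible}
Call a matrix function $\Y$ \emph{delayed} if $\exp(\dist(e,e')s)\Y_{ee'}(s)$ is bounded for all links $e,e'$. This property is preserved by sums and transposes, and also by products because of the triangle inequality. By the range assumptions, $\I$, $b\M_J$, and, for $j<J$, the matrices $s^mh_j\M_j$ and $h_j\R\R^T\M_j$ are delayed. Since $\K$ is built from these, (A3) holds with $\rho=0$.

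We can write $\Y_j=\M_j^{1/2}y_j(\hat\PP_j)\M_j^{1/2}$, where $\hat\PP_j=\M_j^{1/2}\R\R^T\M_j^{1/2}$ is symmetric with spectrum in $[0,1]$. For real $s>0$, the coefficients of $y_j$ are nonnegative. This proves (A2).

For (A1), the order of the factors matters. For $l<J$, the binomial theorem gives $\tilde\F_l-\I=\R\mathbf B_l\R^T\M_l$, where $\mathbf B_l$ is a polynomial in $\PP_l$ with $\|\mathbf B_l\|\le(1+\epsilon)^m=2^{m/2}$. Therefore,
\[
\tilde\X_j=\I+\sum_{l<j}\tilde\F_{j-1}\cdots\tilde\F_{l+1}(\tilde\F_l-\I)
=\I+\R\sum_{l<j}\F_{j-1}\cdots\F_{l+1}\mathbf B_l\R^T\M_l .
\]
We have $\|\F_l\|\le2^{m/2}$. By (\ref{filter.eq}), $\|\M_j^{1/2}\R\|\le1$ and $\|\R^T\M_l\|\le\|\M_l^{1/2}\|\le\sqrt q\,2^{lm/2}$. Hence
\[
\|\M_j^{1/2}\tilde\X_j\|\le\sum_{l\le j}2^{(j-l)m/2}\sqrt q\,2^{lm/2}=(j+1)\sqrt q\,2^{jm/2}.
\]
On $[0,1]$, we have $|y_j|\le2^m|s|^m|h_j|\le2^m\zeta_j\tau_j^{-m}$ for $j<J$, and $|y_J|\le\tau_J^{-m}$. Substituting in (\ref{K.eq}) gives
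\[
\|\K(s)\|\le q(J+1)^2\,\Gamma^{-m}(2^{m+2}+1)\le1 .
\]

\subsubsection{Proof of the coherence bound}
By (\ref{h.eq}), $\re h_j\geq-\min\{1,(m+2)\zeta_j\}$. So $|1+\epsilon h_j\lambda|\geq e^{-c\zeta_j}$ for $\lambda\in[0,1]$. Since $\sum_j\zeta_j\le4$, it follows that $\|\X_j^{-1}\|\le c$ for all $j$.

Let $\varphi_j=(1+\epsilon h_j)^{-2m}$. The function $\lambda\mapsto(1+\epsilon h_j\lambda)^{-2m}$ has derivative bounded by $c$ on $[0,1]$, so $\|\F_j^{-2}-\varphi_j\I\|_F\le c\|\I-\PP_j\|_F$. The matrices $\boldsymbol\Sigma_j=\X_j^{-1}\X_j^{-T}$ satisfy $\boldsymbol\Sigma_0=\I$ and
\[
\boldsymbol\Sigma_{j+1}=\varphi_j\boldsymbol\Sigma_j+\X_j^{-1}(\F_j^{-2}-\varphi_j\I)\X_j^{-T}.
\]
Thus
\begin{equation}\label{rec.eq}
\|\boldsymbol\Sigma_{j+1}\|_F\le|\varphi_j|\,\|\boldsymbol\Sigma_j\|_F+c\|\I-\PP_j\|_F .
\end{equation}
By (\ref{h.eq}), $|\varphi_j|\le2^{-m}e^{c\xi_j}$ if $\xi_j\le1$, and $|\varphi_j|\le e^{c/\xi_j}$ if $\xi_j\geq1$. In both cases,
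\[
|\varphi_j|\le e^{c\zeta_j}\left(\frac{\xi_j+1/2}{\xi_j+1}\right)^m=e^{c\zeta_j}\left(\frac{|s|+1/\tau_{j+1}}{|s|+1/\tau_j}\right)^m .
\]
These ratios telescope when we iterate (\ref{rec.eq}). Since $\G=\boldsymbol\Sigma_J/(s^m+b)$, the bound (\ref{psi.eq}) gives
\[
\|\G(s)\|_F\le\frac{c\sqrt n}{(|s|+1/\tau_0)^m}+\sum_{j<J}\frac{c\|\I-\PP_j\|_F}{(|s|+1/\tau_{j+1})^m}.
\]
Square this, apply the Cauchy--Schwarz inequality to the $J+1$ terms, and use $\int_{-\infty}^\infty(|\omega|+1/\tau)^{-2m}d\omega\le2\tau^{2m-1}$. This proves the lemma.

\subsection{Proof of Lemma~\ref{cube.lem}}
Here $c$ depends only on $p$. Let $\mathbf B(\omega)=\lambda\mathbf A-\omega^2\I+i\omega\D$, and note that $\frac12\I\preceq\mathbf A\preceq\frac32\I$. For $|\omega|\geq2\sqrt\lambda$, the real part of $f^*\mathbf Bf$ shows that $\|\mathbf B^{-1}\|\le2/\omega^2$.

Now let $|\omega|\le2\sqrt\lambda$. Let $j$ be the first index with $\gamma_j\le\sqrt\lambda$. It exists because $\gamma_p=1/N$, and it satisfies $\gamma_j\geq N^{-1/p}\sqrt\lambda/2$. Given a complex vector $f$, put $f'=\boldsymbol\Pi_1\cdots\boldsymbol\Pi_jf$, $f''=f-f'$, and $g=\Z_jf'$. The projections commute, so $\|f''\|^2\le f^*\D f/\gamma_j$.

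The vector $g$ is odd in the $j^{th}$ sign, whereas $f'$, $\D f'$, and $\Z_lf'$ for $l\neq j$ are even in it. Hence $g^*\mathbf Bf'=\lambda\|f'\|^2/(2p)$. Since $g$ does not depend on the first $j-1$ signs, $\|\D g\|\le p\sqrt\lambda\|g\|$, and so $\|\mathbf B^*g\|\le c\lambda\|f'\|$. Writing $\mathbf Bf'=\mathbf Bf-\mathbf Bf''$, we get $\|f'\|\le c(\|\mathbf Bf\|/\lambda+\|f''\|)$. Therefore,
\begin{equation}\label{obs.eq}
\|f\|^2\le c\big(\|\mathbf Bf\|^2/\lambda^2+f^*\D f/\gamma_j\big).
\end{equation}

The mechanical energy of the unforced system is positive definite and non-increasing, so there are no poles with $\re s>0$. There is none at $s=0$. If $\mathbf Bf=0$ with $0<|\omega|\le2\sqrt\lambda$, then the imaginary part of $f^*\mathbf Bf$ gives $f^*\D f=0$, and (\ref{obs.eq}) gives $f=0$. The system is thus stable.

Under a unit step force $\mathbf e_l$ from rest, the velocity is the $l^{th}$ column of the impulse response, and the total dissipated energy is $\frac12\mathbf e_l^T(\lambda\mathbf A)^{-1}\mathbf e_l$. By Parseval's identity,
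\[
\frac1{2\pi}\int_{-\infty}^\infty\tr{\mathbf B^{-*}\D\mathbf B^{-1}}d\omega=\tfrac12\tr{(\lambda\mathbf A)^{-1}}\le c/\lambda .
\]
Apply (\ref{obs.eq}) to the columns of $\mathbf B^{-1}$, integrate over $|\omega|\le2\sqrt\lambda$, and use $\|\mathbf B^{-1}\|\le2/\omega^2$ elsewhere. The squared $\mathcal H_2$ norm is at most $c(\lambda^{-3/2}+1/(\lambda\gamma_j))\le cN^{1/p}\lambda^{-3/2}$.

\end{document}
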